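\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{ass}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title{A Short Proof of Asymptotic Normality for Heterogeneous
Treatment Effect Bounds under Sample Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the joint limit theorem of Heiler (2024) for
debiased machine learning estimators of heterogeneous treatment effect bounds.
It covers conditional monotonicity, growing and possibly misspecified bases,
moving evaluation points, and the estimated covariance matrix. One pointwise
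inequality controls all first-stage errors, including misclassification. One
least squares lemma yields both the linearization and the consistency of the
covariance estimator. The separate assumption on variance estimation and several
rate conditions turn out to be unnecessary. Three conditions that the original
proof uses without listing them are made explicit, and examples show that none
of them can be omitted.
\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the main result of Heiler (2024), his
Theorem 4.1. The result concerns experiments in which treatment affects whether
the outcome is observed. The average effect on units observed under either
treatment can then be bounded as a function of a covariate $Z$. Heiler estimates
the two bounds by ratios of series regressions whose outcomes are cross-fitted
scores. His theorem says that the studentized pair of estimators is
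asymptotically standard normal. His pointwise confidence intervals rest on it.

Our proof uses three observations. First, the trimming indicators in the scores
cancel against the correction terms and leave a Lipschitz function of the
trimming threshold. The conditional bias and the conditional mean square of the
error in a score are therefore both bounded by the squared first-stage error.
The same bound holds where the direction of selection is misjudged, because the
first-stage error is large there. Conditional monotonicity thus needs no
separate analysis.

Second, pointwise inference does not require estimating the covariance matrix
of the series coefficients. The covariance estimator for the bounds is the
sample second moment of an estimated two-dimensional influence function. It is
enough to show that this function is close to the true one in sample mean
square. That follows from the estimates already needed for linearization.

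Third, the error of a ratio has an exact linear expression. No delta-method
remainder has to be compared with a possibly ill-conditioned covariance matrix.

Beyond elementary facts, the proof uses the Lindeberg--Feller theorem and one
application of the matrix Chernoff bound, to the sample design matrix. It uses
no result on Lee bounds, series estimators, debiased machine learning, or
classification. Read literally, the original statement needs a few repairs.
Section 4.2 lists them, along with the assumptions that we remove.

We review earlier work in Section 2 and define the estimator in Section 3.
Section 4 states the theorem, and Section 5 comments on its scope. Appendix A
defines the variances, Appendix B contains the entire proof, and Appendix C
gives the examples.

\section{Methodological Literature}

The bounds go back to Zhang and Rubin (2003) and Lee (2009). Semenova (2020)
extends them to conditional monotonicity and constructs the orthogonal scores.
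Heiler (2024) combines these scores with series regression, and his is the only
proof of the resulting theorem that we know. It takes orthogonality, a bound on
second Gateaux derivatives, and a mean square bound from Semenova's paper. It
then applies the linearization lemma of Semenova and Chernozhukov (2021), which
builds on Belloni et al.\ (2015). For studentization it invokes Theorem 3.3 of
Semenova and Chernozhukov on operator norm consistency of the full sandwich
matrix, under further conditions on the basis and on the largest error in the
scores. A second pass, using Audibert and Tsybakov (2007), adds conditional
monotonicity. Lemmas B.1 and B.3 below replace all of these inputs.

The Lipschitz form of a trimmed mean is due to Rockafellar and Uryasev (2000).
Its insensitivity to the threshold is exploited by Olma (2021), Kallus and
Oprescu (2023), and Dorn et al.\ (2025). Semenova (2023) notes that it reproduces
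the orthogonal score for Lee bounds, and Semenova et al.\ (2026) use it for
unconditional bounds without monotonicity. We claim no novelty for this
representation.

The decomposition in the first half of Lemma B.3 follows Belloni et al.\ (2015)
and Semenova and Chernozhukov (2021), and the treatment of folds follows
Chernozhukov et al.\ (2018). Belloni et al.\ (2015) and Chen and Christensen
(2015) handle the sandwich estimator by matrix concentration. We instead
condition on the design and use small leverages, in the tradition of Eicker
(1963) and Cattaneo et al.\ (2018). The ratio identity is the one behind Fieller
(1954). Our contribution is to arrange these ideas so that the studentized
theorem follows from a few second moment calculations. We also prove a variance
lower bound, Lemma B.2, in place of one that the original proof asserts.

\section{Methodology}

\subsection{Model and Identification Assumptions}

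The data are $n$ independent copies of $W=(X,D,S,SY)$, with covariates $X$,
binary treatment $D$, selection indicator $S$, and outcome $Y$. The
heterogeneity variable $Z$ is a function of $X$. The propensity score
$e(x)=P(D=1\mid X=x)$ is known. Put $s_d(x)=P(S=1\mid D=d,X=x)$ and $p=s_0/s_1$.
We write $E_d$, $F_d$, and $q_d(\cdot,x)$ for the expectation, distribution
function, and quantile function of $Y$ given $D=d$, $S=1$, $X=x$. The argument
$x$ is often suppressed.

A covariate value is of \emph{positive type} if $s_0<s_1$ and of \emph{negative
type} if $s_0>s_1$. The indicators of the two types are $\one^+$ and $\one^-$.

\begin{ass}[Margin]
There is a constant $c>0$ such that $|s_1(X)-s_0(X)|>c$ almost surely.
\end{ass}

Heiler also assumes that treatment is unconfounded and that selection is
monotone in treatment given $X$. These assumptions make the quantities below
the sharp bounds on $E[Y(1)-Y(0)\mid S(0)=S(1)=1,Z=z]$. The limit theorem does
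not use them. His overlap and continuity assumptions follow from A.2 and A.3
below.

\subsection{Heterogeneous Effect Bounds}

Let $H_1=D/e$ and $H_0=(1-D)/(1-e)$. For the positive type, the trimming
thresholds are $t_L=q_1(p,X)$ and $t_U=q_1(1-p,X)$. Put $I_L=\one\{Y<t_L\}$ and
$I_U=\one\{Y>t_U\}$. Outside the null event that $Y$ equals a threshold, the
scores in Heiler's Table 3.1 are $\psi_S^+=H_0(S-s_0)+s_0$ and, for $B=L,U$,
\[
\psi_B^+=H_1SYI_B-H_0SY+t_B\big[H_0(S-s_0)-H_1p(S-s_1)-H_1S(I_B-p)\big].
\]
Since $ps_1=s_0$, the bracket equals $H_0S-H_1SI_B+(H_1-H_0)s_0$. With
$\ell_L(y)=\min(y,0)$ and $\ell_U(y)=\max(y,0)$, we obtain
\begin{equation}\label{hinge}
\psi_B^+=H_1S\,\ell_B(Y-t_B)-H_0S(Y-t_B)+(H_1-H_0)s_0t_B .
\end{equation}
The same algebra applies when estimates replace $s_0$, $s_1$, and $t_B$.

The scores $\psi_L^-,\psi_U^-,\psi_S^-$ for the negative type are the mirror
images of these under
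\begin{equation}\label{mirror}
(D,Y)\longmapsto(1-D,-Y).
\end{equation}
This substitution exchanges $H_0$ with $H_1$ and $s_0$ with $s_1$. The
thresholds become $-q_0(1-1/p,X)$ for $L$ and $-q_0(1/p,X)$ for $U$.

There are six regression outcomes, $\psi_{B^\pm}=\one^\pm\psi_B^\pm$ for
$B\in\{L,U,S\}$. We index them by $j$. Let $g_j(z)=E[\psi_j\mid Z=z]$,
$g_B=g_{B^+}+g_{B^-}$, and $g=(g_L,g_U,g_S)'$. The pair of bounds is
\[
\theta(z)=(\theta_L(z),\theta_U(z))'=R(g(z)),\qquad R(y)=(y_L,y_U)'/y_S .
\]

\subsection{Estimation}

The sample is split into a fixed number of folds. For each fold, estimates
$\hat s_d\in[0,1]$ and $\hat q_d$ are computed from the other folds.
Substituting them into the scores, thresholds, and type indicators gives
$\hat\psi_j$. Each regression has its own basis $b_j(Z)\in\mathbb R^{k_j}$.
With $E_n$ denoting the sample mean, put
\[
Q_j=E[b_jb_j'],\quad \beta_j=Q_j^{-1}E[b_j\psi_j],\qquad
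\hat Q_j=E_n[b_jb_j'],\quad \hat\beta_j=\hat Q_j^{-1}E_n[b_j\hat\psi_j].
\]
Fix any sequence of evaluation points $z_0=z_{0,n}$. Define
$\mu,\hat\mu\in\mathbb R^3$ by
\[
\mu_B=\sum_{\pm}b_{B^\pm}(z_0)'\beta_{B^\pm},\qquad
\hat\mu_B=\sum_{\pm}b_{B^\pm}(z_0)'\hat\beta_{B^\pm}.
\]
The estimator is $\hat\theta=R(\hat\mu)$. Its population counterpart based on
the linear predictors is $\theta^{LP}=R(\mu)$. The sandwich covariance $\Omega$
and its estimator $\hat\Omega$ are defined in Appendix A.

Under strong monotonicity, or for the bounds of a single type, the regressions
of the other type are left out. Their terms are then dropped from every sum, and
the theorem and its proof are unchanged.

\section{Large Sample Theory}

\subsection{Assumptions and Pointwise Limiting Distribution}

Let $\xi_j=\sup_z\|b_j(z)\|$ and $r_j=g_j-b_j'\beta_j$. Let $\tilde U$ be a
compact subset of $(0,1)$ containing the true trimming levels, and choose
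$a_0>0$ with $\tilde U\subset(a_0,1-a_0)$.

At a given $x$, the estimated scores use two estimated quantiles of one
treatment arm. Let $\delta_q(x)$ be the sum of their distances from the true
quantiles of that arm at the same levels. In the true quantile, a level outside
$\tilde U$ is replaced by a nearest point of $\tilde U$. If
$\hat s_0(x)=\hat s_1(x)$, all estimated scores vanish and we put
$\delta_q(x)=0$. The total first-stage error is
\[
\delta(x)=|\hat s_0(x)-s_0(x)|+|\hat s_1(x)-s_1(x)|+\delta_q(x).
\]
The regression weights at $z_0$ and their sizes are
\[
K_j=b_j(z_0)'Q_j^{-1}b_j(Z),\qquad \tau_j^2=E[K_j^2],\qquad
\tau_B^2=\tau_{B^+}^2+\tau_{B^-}^2 .
\]
The following conditions apply to every $j$. Constants, including those implicit
in $\lesssim$ and $\gtrsim$, do not depend on $n$ or $x$.

\begin{enumerate}
\item[A.1)] (Identification) The eigenvalues of $Q_j$ lie between two positive
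constants.
\item[A.2)] (Regular outcome) For $d=0,1$ and some $m>2$, $E_d|Y|^m\lesssim1$.
The distribution $F_d$ has a density that is at most a constant $\bar f$ and is
bounded away from zero between its quantiles at levels $a_0$ and $1-a_0$.
\item[A.3)] (Overlap) The functions $e,s_0,s_1$ are bounded away from zero and
one.
\item[A.4)] (Approximation) $\rho_j=\sup_z|r_j(z)|$ is finite for each $n$.
\item[A.5)] (Basis growth) $\xi_j^2\{\log(2k_j)+k_j\rho_j^2\}/n\to0$.
\item[A.6)] (Machine learning bias) With probability tending to one, the first
stage of each fold satisfies $\|\delta\|_{L_2(P)}\le\lambda_2$ and
$\|\delta\|_{L_4(P)}\le\lambda_4$, for deterministic sequences with values in
$[0,\infty]$ such that
\[
\xi_j\lambda_2\to0,\qquad \sqrt n\,\min(\lambda_4^2,\ \xi_j\lambda_2^2)\to0 .
\]
\item[A.7)] (Nondegeneracy) (i) $|\mu_S|\gtrsim1$. (ii) For $B=L,U,S$,
\[
E[\one^+K_{B^+}^2+\one^-K_{B^-}^2]\gtrsim\tau_B^2>0 .
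\]
\end{enumerate}

The approximation errors $\rho_j$ need not vanish, or even stay bounded. If they
do vanish, A.7(i) is automatic for the aggregate bounds, since
$g_S=E[\min(s_0,s_1)\mid Z]\gtrsim1$. For bases that are nonzero at $z_0$,
A.7(ii) is automatic in each of three cases: only one type occurs and only its
regressions are run; the two types share their bases; or both types have
probability bounded away from zero given $Z$.

\begin{thm}[Asymptotic Normality]\label{main}
Under Assumption 3.1 and A.1--A.7, $\Omega$ is positive definite,
$\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}\pto I_2$, and
\[
\sqrt n\,\hat\Omega^{-1/2}(\hat\theta-\theta^{LP})\dto\mathcal N(0,I_2).
\]
If in addition $\sqrt{n/k_j}\,\rho_j\to0$ and $\|b_j(z_0)\|^2\gtrsim k_j$ for
every $j$, then
\[
\sqrt n\,\hat\Omega^{-1/2}(\hat\theta-\theta(z_0))\dto\mathcal N(0,I_2).
\]
\end{thm}

\subsection{Relation to the Original Statement}

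The two limits are the two conclusions of Heiler's Theorem 4.1. With the
quantile rate read as in (c) below, his A.1--A.6 imply ours. Indeed, his A.4
gives $\rho_j\le l_{k,j}c_{k,j}$. His A.5 implies ours for $k_j\ge2$, and ours
is automatic for a single bounded basis function. His two alternatives in A.6
control the two terms of our minimum, because a bounded basis has
$\xi_j\lesssim\sqrt{k_j}$.

We do not need his Assumption A.V on variance estimation, the derivative of the
outcome density, the $L_1$ rates, or the additional rate for classification. We
also weaken his condition $\sqrt{nk_j}\lambda_4^2\to0$ to
$\sqrt n\lambda_4^2\to0$.

Four points in the original need repair. The first two concern its definitions.
\begin{enumerate}
\item[(a)] The weight $\omega_{2,B}$ in his variance formula is the derivative
of a ratio with respect to its denominator. It lacks a minus sign, which we
restore.
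\item[(b)] He normalizes $\|b_j(z)\|=1$. Together with A.1 this would force
$k_j$ to be bounded, so we do not impose it. Any basis of constant norm has
$\|b_j(z_0)\|^2=\tr Q_j\gtrsim k_j$. We keep only this consequence, and only for
the second conclusion.
\item[(c)] He defines the quantile rate as a supremum, over fixed levels, of
norms in $X$. The scores evaluate the quantile at a level that depends on $X$,
and his proof applies the rate to those scores. Our $\delta_q$ measures the
error at the levels actually used.
\item[(d)] Both parts of A.7 are taken for granted in his proof. His step
$(an.i)$ asserts A.7(i). His step $(an.ii)$ asserts that the covariance of the
regression errors given $Z$ is uniformly positive definite, and he carries this
over to conditional monotonicity. Since
$\Var(\psi_{B^\pm}\mid Z)\lesssim E[\one^\pm\mid Z]$, that assertion implies
A.7(ii).
\end{enumerate}
Appendix C shows that the statement fails if (c), A.7(i), or A.7(ii) is omitted.

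\section{Concluding Remarks}

For heterogeneous effect bounds, the conditions that give the linearization also
justify the standard errors, and estimating the direction of selection requires
no further rate. Theorem \ref{main} is the distributional input that Heiler
uses for his adaptation of the confidence intervals of Stoye (2020). His
confidence bands require an approximation that is uniform in $z$, which we have
not addressed.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Audibert, J.-Y. and Tsybakov, A.~B. (2007). Fast learning rates for
plug-in classifiers. \emph{Annals of Statistics} 35, 608--633.
\item Belloni, A., Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Some
new asymptotic theory for least squares series: Pointwise and uniform results.
\emph{Journal of Econometrics} 186, 345--366.
\item Cattaneo, M.~D., Jansson, M., and Newey, W.~K. (2018). Inference in linear
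regression models with many covariates and heteroscedasticity. \emph{Journal of
the American Statistical Association} 113, 1350--1361.
\item Chen, X. and Christensen, T.~M. (2015). Optimal uniform convergence rates
and asymptotic normality for series estimators under weak dependence and weak
conditions. \emph{Journal of Econometrics} 188, 447--465.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C.,
Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment
and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
\item Dorn, J., Guo, K., and Kallus, N. (2025). Doubly-valid/doubly-sharp
sensitivity analysis for causal inference with unmeasured confounding.
\emph{Journal of the American Statistical Association} 120.
\item Eicker, F. (1963). Asymptotic normality and consistency of the least
squares estimators for families of linear regressions. \emph{Annals of
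Mathematical Statistics} 34, 447--456.
\item Fieller, E.~C. (1954). Some problems in interval estimation. \emph{Journal
of the Royal Statistical Society B} 16, 175--185.
\item Heiler, P. (2024). Heterogeneous treatment effect bounds under sample
selection with an application to the effects of social media on political
polarization. \emph{Journal of Econometrics}. arXiv:2209.04329, first posted in
September 2022.
\item Kallus, N. and Oprescu, M. (2023). Robust and agnostic learning of
conditional distributional treatment effects. \emph{AISTATS}. arXiv:2205.11486.
\item Lee, D.~S. (2009). Training, wages, and sample selection: Estimating sharp
bounds on treatment effects. \emph{Review of Economic Studies} 76, 1071--1102.
\item Olma, T. (2021). Nonparametric estimation of truncated conditional
expectation functions. arXiv:2109.06150.
\item Rockafellar, R.~T. and Uryasev, S. (2000). Optimization of conditional
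value-at-risk. \emph{Journal of Risk} 2, 21--41.
\item Semenova, V. (2020). Generalized Lee bounds. arXiv:2008.12720.
\item Semenova, V. (2023). Debiased machine learning of aggregated intersection
bounds and other causal parameters. arXiv:2303.00982.
\item Semenova, V. and Chernozhukov, V. (2021). Debiased machine learning of
conditional average treatment effects and other causal functions.
\emph{Econometrics Journal} 24, 264--289.
\item Semenova, V., Khandamiryan, G., and Korobka, Y. (2026). Efficient
estimation of sharp bounds in a class of potential outcomes models.
arXiv:2612.38350.
\item Stoye, J. (2020). A simple, short, but never-empty confidence interval for
partially identified parameters. arXiv:2010.10484.
\item Tropp, J.~A. (2012). User-friendly tail bounds for sums of random
matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.
\item van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge
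University Press.
\item Zhang, J.~L. and Rubin, D.~B. (2003). Estimation of causal effects via
principal stratification when some outcomes are truncated by ``death''.
\emph{Journal of Educational and Behavioral Statistics} 28, 353--368.
\end{list}}

\appendix

\section{Definition of Variances}

Define the residuals and the sample regression weights by
\[
u_j=\psi_j-b_j'\beta_j,\qquad \hat u_j=\hat\psi_j-b_j'\hat\beta_j,\qquad
\hat K_j=b_j(z_0)'\hat Q_j^{-1}b_j(Z).
\]
The influence function $\phi$ of $\hat\mu$ and its estimate $\hat\phi$ have
coordinates
\[
\phi_B=\sum_\pm K_{B^\pm}u_{B^\pm},\qquad
\hat\phi_B=\sum_\pm\hat K_{B^\pm}\hat u_{B^\pm},\qquad B=L,U,S.
\]
The normal equations give $E\phi=0$. Let $J(y)=[\,I_2,\ -R(y)\,]/y_S$ be the
$2\times3$ Jacobian of $R$. Then
\[
\Omega=J(\mu)E[\phi\phi']J(\mu)',\qquad
\hat\Omega=J(\hat\mu)E_n[\hat\phi\hat\phi']J(\hat\mu)'.
\]
These are the block matrix formulas of Heiler's Appendix A multiplied out, with
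the sign correction (a).

\section{Large Sample Properties and Lemmas}

\subsection{Preliminaries}

Write $\|h\|_n^2=E_n\|h\|^2$. By the conditional Markov inequality, a variable
whose conditional second moment is $o_P(1)$ is itself $o_P(1)$. We use two
standard results.

\paragraph{Matrix Chernoff bound.} If $b_1,\dots,b_n\in\mathbb R^k$ are i.i.d.\
with $E[bb']=I$ and $\|b\|\le\xi$, then
\begin{equation}\label{chernoff}
P\big(\lambda_{\min}(E_n[bb'])\le1/2\big)\le k\exp\{-n/(8\xi^2)\}.
\end{equation}
This is a special case of Tropp (2012, Theorem 1.1).

\paragraph{Lindeberg--Feller theorem.} For each $n$, let
$\zeta_1,\dots,\zeta_n\in\mathbb R^2$ be i.i.d.\ with mean zero and covariance
$I_2$. If $E[\|\zeta\|^2\one\{\|\zeta\|>\epsilon\sqrt n\}]\to0$ for all
$\epsilon>0$, then
\begin{equation}\label{lf}
\sqrt nE_n\zeta\dto\mathcal N(0,I_2),\qquad E_n[\zeta\zeta']\pto I_2 .
\end{equation}
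The first limit is van der Vaart (1998, Proposition 2.27). For the second,
truncate at $\|\zeta\|\le\epsilon\sqrt n$. Each entry of the truncated average
has variance at most $2\epsilon^2$, and the remainder tends to zero in $L_1$.

\subsection{Machine Learning Bias and Score Variance}

By A.2, the quantiles $q_d(a,x)$ are bounded and Lipschitz in $a\in\tilde U$,
uniformly in $x$. Boundedness follows from Markov's inequality, and the
Lipschitz property from the lower bound on the density. In particular,
\eqref{hinge} gives
\begin{equation}\label{moment}
E[|\psi_j|^m\mid X]\lesssim1 .
\end{equation}
By the symmetry \eqref{mirror}, it suffices to prove the next two lemmas at a
covariate value of positive type.

\begin{lem}\label{bias}
Hold the first-stage estimates fixed and put $\Delta_j=\hat\psi_j-\psi_j$. Then
\[
|E[\Delta_j\mid X]|+E[\Delta_j^2\mid X]\lesssim\delta(X)^2 .
\]
\end{lem}

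\begin{proof}
Suppose first that $\hat s_0\ge\hat s_1$, so that the type is misjudged. Then
$\delta>c$ by Assumption 3.1. Any estimated threshold is at most $C+\delta$ in
absolute value, so $|\Delta_j|\lesssim|SY|+1+\delta$. Both conditional moments
are thus $\lesssim(1+\delta)^2\lesssim\delta^2$.

Now let $\hat s_0<\hat s_1$. Only the positive scores can be nonzero. Since
$0\le\hat p<1$ and $s_1(\hat p-p)=(\hat s_0-s_0)-\hat p(\hat s_1-s_1)$, the
errors in the trimming levels are $\lesssim\delta$. Moving a level to a nearest
point of $\tilde U$ at most doubles its error. Hence
$|\hat t_B-t_B|\lesssim\delta$. The function $\ell_B$ is Lipschitz, and
$\hat s_0$ and $t_B$ are bounded, so $|\Delta_j|\lesssim\delta$ for all three
scores. This bounds the second moment.

For the mean, note that $E[H_0\mid X]=E[H_1\mid X]=1$. Thus
$\Delta_{S^+}=(1-H_0)(\hat s_0-s_0)$ has conditional mean zero, and so does the
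last term of \eqref{hinge}, whether true or estimated. For $B=L,U$ we are left
with
\[
E[\Delta_{B^+}\mid X]=M_B(\hat t_B)-M_B(t_B),\qquad
M_B(t)=s_1E_1\ell_B(Y-t)-s_0E_0(Y-t).
\]
The derivatives are $M_L'(t)=s_0-s_1F_1(t)$ and $M_U'(t)=s_0-s_1\{1-F_1(t)\}$.
They are $\bar f$-Lipschitz, and $M_B'(t_B)=0$. Therefore
$|M_B(\hat t_B)-M_B(t_B)|\le\bar f(\hat t_B-t_B)^2/2\lesssim\delta^2$.
\end{proof}

\begin{lem}\label{var}
Let $\psi^\pm=(\psi_L^\pm,\psi_U^\pm,\psi_S^\pm)'$. At covariate values of the
corresponding type, $\Var(v'\psi^\pm\mid X)\gtrsim\|v\|^2$ for all
$v\in\mathbb R^3$.
\end{lem}

\begin{proof}
Put $\sigma^2=\Var(v'\psi^+\mid X)$. Given $X$ and $D=d$, the variable
$v'\psi^+$ is a constant plus $H_dSh_d$, where
\[
h_1=v_L\ell_L(Y-t_L)+v_U\ell_U(Y-t_U),\qquad h_0=v_S-v_L(Y-t_L)-v_U(Y-t_U).
\]
The variance of $Sh_d$ in this arm is
$s_dE_dh_d^2-s_d^2(E_dh_d)^2\ge s_d(1-s_d)E_dh_d^2$. By A.3 and the law of total
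variance, $\sigma^2\gtrsim E_1h_1^2+E_0h_0^2$.

Under $F_1$, the event $Y\le\min(t_L,t_U)-a_0/(2\bar f)$ has probability at
least $a_0/2$. On this event $|h_1|\ge|v_L|a_0/(2\bar f)$. Hence
$|v_L|\lesssim\sigma$, and the upper tail gives $|v_U|\lesssim\sigma$ in the
same way. Finally,
$|v_S|\le(E_0h_0^2)^{1/2}+C(|v_L|+|v_U|)\lesssim\sigma$.
\end{proof}

\subsection{Linearization of a Single Regression}

\begin{lem}\label{ls}
For each $j$,
\[
\sqrt n\,\big\{b_j(z_0)'(\hat\beta_j-\beta_j)-E_n[K_ju_j]\big\}=\tau_j\,o_P(1),
\qquad \|\hat K_j\hat u_j-K_ju_j\|_n=\tau_j\,o_P(1).
\]
\end{lem}

\begin{proof}
Drop the index $j$. Replacing $b$ by $Q^{-1/2}b$ leaves the claims unchanged and
alters $\xi$ by a bounded factor, so let $Q=I$. Then $\tau=\|b(z_0)\|$. Both
claims are homogeneous in $b(z_0)$, so we may replace this vector by a unit
vector $\alpha$. Write $u=\varepsilon+r$ with $\varepsilon=\psi-g(Z)$. Given
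$\mathcal Z_n=(Z_1,\dots,Z_n)$, the $\varepsilon_i$ are independent and
centered, with bounded variances by \eqref{moment}. Put
$\kappa^2=\xi^2(1+k\rho^2)/n$, which tends to zero by A.5.

\emph{Design.} By \eqref{chernoff} and A.5, we may work on the
$\mathcal Z_n$-measurable event $\|\hat Q^{-1}\|\le2$. On it,
$|\hat K|\le2\xi$ and $\|\hat K\|_n^2=\alpha'\hat Q^{-1}\alpha\le2$. The vectors
$w=(I-\hat Q)\alpha$ and $E_n[br]$ are averages of centered i.i.d.\ terms, so
\begin{equation}\label{two}
E\|w\|^2\le\frac{E[\|b\|^2(b'\alpha)^2]}{n}\le\frac{\xi^2}{n},\qquad
E\|E_n[br]\|^2=\frac{E[\|b\|^2r^2]}{n}\le\frac{k\rho^2}{n}.
\end{equation}
Since $\hat K-K=w'\hat Q^{-1}b$, we have
$\|\hat K-K\|_n^2=w'\hat Q^{-1}w=O_P(\xi^2/n)$.

\emph{First stage.} Fix a fold $\mathcal I$ and condition on the data outside
it, on the event that its first stage satisfies the bounds in A.6. By
Lemma \ref{bias}, $E\Delta^2\lesssim\lambda_2^2$ and
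\[
\|E[b\Delta]\|\lesssim\sup_{\|v\|=1}E[|v'b|\,\delta^2]
\le\min(\lambda_4^2,\ \xi\lambda_2^2),
\]
where we used the Cauchy--Schwarz inequality and $|v'b|\le\xi$. Thus
$n^{-1/2}\sum_{i\in\mathcal I}b_i\Delta_i$ has conditional second moment at most
$n\|E[b\Delta]\|^2+\xi^2E\Delta^2=o(1)$. Likewise,
$\xi^2n^{-1}\sum_{i\in\mathcal I}\Delta_i^2$ has conditional mean $o(1)$.
Summing over the folds gives
\begin{equation}\label{first}
\sqrt n\,\|E_n[b\Delta]\|=o_P(1),\qquad \xi\|\Delta\|_n=o_P(1).
\end{equation}

\emph{First claim.} Since $\hat\psi=b'\beta+\varepsilon+r+\Delta$,
\[
\alpha'(\hat\beta-\beta)-E_n[Ku]
=E_n[(\hat K-K)\varepsilon]+w'\hat Q^{-1}E_n[br]+\alpha'\hat Q^{-1}E_n[b\Delta].
\]
Multiply by $\sqrt n$. Given $\mathcal Z_n$, the first term on the right then
has second moment $\lesssim\|\hat K-K\|_n^2=o_P(1)$. The second is $O_P(\kappa)$
by \eqref{two}. The third is $o_P(1)$ by \eqref{first}.

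\emph{Second claim.} Let $\Pi h=b'\hat Q^{-1}E_n[bh]$ be the orthogonal
projection onto the basis in the sample. Then $\hat u=(I-\Pi)(u+\Delta)$, so
\[
\hat K\hat u-Ku=(\hat K-K)u-\hat K\,\Pi u+\hat K\,(I-\Pi)\Delta .
\]
For the first term,
\[
E\big[\|(\hat K-K)u\|_n^2\mid\mathcal Z_n\big]
\lesssim(1+\rho^2)\|\hat K-K\|_n^2=O_P(\kappa^2).
\]
Given $\mathcal Z_n$, each $(\Pi u)_i$ has variance
$\lesssim b_i'\hat Q^{-1}b_i/n\le2\xi^2/n$ and mean at most $2\xi\|E_n[br]\|$ in
absolute value. Hence, for the second term,
\[
E\big[\|\hat K\,\Pi u\|_n^2\mid\mathcal Z_n\big]
\lesssim\|\hat K\|_n^2\,\xi^2\big(n^{-1}+\|E_n[br]\|^2\big)=O_P(\kappa^2).
\]
Finally, $I-\Pi$ is a contraction for $\|\cdot\|_n$. The third term therefore
has norm at most $2\xi\|\Delta\|_n=o_P(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\paragraph{Normalization.} Let $T=\operatorname{diag}(\tau_L,\tau_U,\tau_S)$.
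The variables $K_j$ and $u_j-\psi_j$ are functions of $X$. By Lemma \ref{var}
and A.7(ii),
\[
E(v'\phi)^2\ge E\Var(v'\phi\mid X)
\gtrsim\sum_Bv_B^2\,E[\one^+K_{B^+}^2+\one^-K_{B^-}^2]\gtrsim\|Tv\|^2 .
\]
As $J(\mu)$ has rank two, $\Omega$ is positive definite. Put
$A=\Omega^{-1/2}J(\mu)$ and $\zeta=A\phi$. Then $E\zeta=0$ and
$E[\zeta\zeta']=I_2$. Applying the last display to the rows of $A$ shows that
$\|AT\|\lesssim1$. Lemma \ref{ls} now gives
\begin{equation}\label{lin}
\sqrt nA(\hat\mu-\mu)=\sqrt nE_n\zeta+o_P(1),\qquad
\|A\hat\phi-\zeta\|_n=o_P(1).
\end{equation}
By A.1 and A.5, $\tau_j\lesssim\xi_j=o(\sqrt n)$ and
$E\phi_S^2\lesssim\max_j\xi_j^2(1+\rho_j^2)=o(n)$. So Lemma \ref{ls} and A.7(i)
also give
\begin{equation}\label{den}
\hat\mu_S/\mu_S\pto1,\qquad \|\hat\phi_S\|_n=o_P(\sqrt n).
\end{equation}

\paragraph{Lindeberg condition.} Split $\zeta=\zeta^\varepsilon+\zeta^r$
according to $u_j=\varepsilon_j+r_j$. We have $|K_j|\lesssim\tau_j\xi_j$,
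$EK_j^2=\tau_j^2$, and $\|AT\|\lesssim1$. Together with \eqref{moment}, these
imply
\[
\|\zeta^r\|\lesssim\max_j\xi_j\rho_j=o(\sqrt n),\qquad
E\|\zeta^\varepsilon\|^m\lesssim\max_j\xi_j^{m-2}.
\]
Fix $\epsilon>0$. For large $n$, $\|\zeta\|>\epsilon\sqrt n$ therefore implies
$\|\zeta\|\le2\|\zeta^\varepsilon\|$, and
\[
E[\|\zeta\|^2\one\{\|\zeta\|>\epsilon\sqrt n\}]
\le\frac{2^mE\|\zeta^\varepsilon\|^m}{(\epsilon\sqrt n)^{m-2}}\to0 .
\]
Thus \eqref{lf} holds.

\paragraph{Ratio.} For $y,h\in\mathbb R^3$ with $y_S\ne0$, the definition of $J$
gives the identities
\begin{equation}\label{ratio}
R(y)-R(\mu)=\frac{\mu_S}{y_S}J(\mu)(y-\mu),\qquad
\frac{y_S}{\mu_S}J(y)h=J(\mu)h-\{R(y)-R(\mu)\}\frac{h_S}{\mu_S}.
\end{equation}
Take $y=\hat\mu$ in the first. By \eqref{lf}, \eqref{lin}, and \eqref{den},
\[
N_n:=\sqrt n\,\Omega^{-1/2}(\hat\theta-\theta^{LP})\dto\mathcal N(0,I_2).
\]

\paragraph{Matrix estimation.} By the second identity in \eqref{ratio},
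\[
\hat\zeta:=\frac{\hat\mu_S}{\mu_S}\Omega^{-1/2}J(\hat\mu)\hat\phi
=A\hat\phi-N_n\frac{\hat\phi_S}{\sqrt n\,\mu_S}.
\]
Hence $\|\hat\zeta-\zeta\|_n=o_P(1)$ by \eqref{lin} and \eqref{den}. The
Cauchy--Schwarz inequality and \eqref{lf} yield
\[
\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}
=(\mu_S/\hat\mu_S)^2E_n[\hat\zeta\hat\zeta']\pto I_2 .
\]
To pass to square roots, let $G=\hat\Omega^{1/2}\Omega^{-1/2}$. We have just
shown that $G'G\pto I_2$, so the eigenvalues of $G$ tend to one in modulus. They
are real and nonnegative, because $G$ is similar to
$\Omega^{-1/4}\hat\Omega^{1/2}\Omega^{-1/4}$. In the Frobenius norm, therefore,
$\|G-I_2\|_F^2=\tr G'G-2\tr G+2\pto0$. The first limit follows, since
$\sqrt n\,\hat\Omega^{-1/2}(\hat\theta-\theta^{LP})=(G')^{-1}N_n$.

\paragraph{Small approximation error.} Write $g=g(z_0)$. Under the additional
conditions, $\tau_j\gtrsim\sqrt{k_j}$, and so
\[
\sqrt n\,\|T^{-1}(g-\mu)\|\lesssim\max_j\sqrt{n/k_j}\,\rho_j\to0 .
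\]
Since $\tau_S=o(\sqrt n)$, this implies $g_S/\mu_S\to1$. Taking $y=g$ in
\eqref{ratio} gives
\[
\sqrt n\,\Omega^{-1/2}\{\theta(z_0)-\theta^{LP}\}
=\frac{\mu_S}{g_S}\,(AT)\,\sqrt n\,T^{-1}(g-\mu)\to0 .
\]
Subtracting this from $N_n$ and multiplying by $(G')^{-1}$ proves the second
limit. \qed

\section{Examples}

Unless stated otherwise, $e=1/2$, selected outcomes are uniform on $[0,1]$, and
the true nuisance functions serve as first stage. The selection probabilities
$(s_0,s_1)$ are $(1/3,2/3)$ for the positive type and $(2/3,1/3)$ for the
negative type.

\paragraph{Quantile rates at fixed levels do not suffice.} Let $X$ be uniform on
$[1/4,1/2]$, with $s_0(x)=x$ and $s_1(x)=2/3$. Use constant bases and
$\hat q_1(a,x)=q_1(a,x)+\one\{a=p(x)\}$. At every fixed level $a$, the error is
zero almost surely. Yet $\hat t_L=t_L+1$ everywhere, and $M_L(t_L+1)<M_L(t_L)$.
Thus $\hat\theta_L$ is inconsistent while $\hat\Omega=O_P(1)$.

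\paragraph{A.7(i) cannot be omitted.} Let all units be of positive type, let $Z$
be uniform on $[0,2\pi]$, and use the basis $(\cos z,\sin z)'$. The constant
$g_S=1/3$ is orthogonal to this basis. Hence $\mu_S=0$ and $\theta^{LP}$ is
undefined.

\paragraph{A.7(ii) cannot be omitted.} Let $Z$ be uniform on $[-1,1]$, with
positive type exactly when $Z>0$, and let $z_0=0$. Take
$b_{L^+}=(\one\{z\le0\},\one\{z>0\})'$,
$b_{L^-}=(\one\{z<0\},\one\{z\ge0\})'$, and constant bases otherwise. Each of
these two regressions is evaluated on a cell where its outcome is almost surely
zero. The first rows of $\Omega$ and $\hat\Omega$ vanish.

Invertibility of $\Omega$ would not be a sufficient substitute. Let $X=(Z,X_2)$
be uniform on $[0,1]^2$, with negative type exactly when $X_2<Z$. Add $10$ to
the treated outcomes of the negative type. The two types then have distinct
constant pairs of bounds, $\theta^+$ and $\theta^-$. Use a constant basis for
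the positive regressions, which makes $\Omega$ positive definite by
Lemma \ref{var}. For the negative regressions, use the indicators of
$k=\lfloor n^{3/4}\rfloor$ equal cells, multiplied by $\sqrt k$. These have
$\xi_j^2=k$ and $\rho_j\lesssim1/k$, so A.1--A.6 and A.7(i) hold.

Take $z_0=n^{-1/4}$ and let $\bar z$ be the midpoint of its cell. Then
$\theta^{LP}=(\theta^++2\bar z\theta^-)/(1+2\bar z)$, which differs from
$\theta^+$ by an amount of exact order $n^{-1/4}$. With probability
$(1-\bar z/k)^n\to\exp(-1)$, the cell contains no unit of negative type. On that
event the negative regressions contribute nothing to $\hat\theta$ or
$\hat\Omega$. Therefore $\hat\theta=\theta^++O_P(n^{-1/2})$ and
$\hat\Omega=O_P(1)$, and the studentized statistic diverges.

\end{document}
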